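# Plug-and-Play Distributed Model Predictive Control with Nearly Lossless Local Redesign of Terminal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the redesign of decoupled terminal sets must reach when a subsystem joins, leaves or changes in a network under distributed model predictive control (DMPC). We consider linear subsystems with decoupled inputs and bounded polytopic constraints, whose terminal sets must have a prescribed size and contraction rate. We give a deterministic protocol in which only the subsystems within $(\kappa/\varepsilon)(\log\log N)^{3/2+o(1)}$ hops of a request communicate, compute or change. Here $N$ is the number of clock ticks at which requests may arrive, and $\kappa$ bounds the ratio of the state constraints to the prescribed size. On every topology, the protocol accepts every sequence of requests that centralized redesign could serve with product sets of any shape and nonlinear terminal controllers. It loses a factor $1+\varepsilon$ in size and rate and satisfies the constraints exactly. It needs a common clock, and its messages and computations grow with the history. For small $\varepsilon$ and large $N$, we prove that every deterministic protocol with these guarantees needs $\Omega(\varepsilon^{-1}\log\log N)$ hops, and that design rules using only the current models need $\Omega(\varepsilon^{-1}\log N)$ hops.

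## 1. Introduction

Large networks of dynamical systems, such as power grids and building districts, change during operation as units are connected, removed and replaced. A distributed controller is of limited use if each such change forces the whole network to be redesigned. In model predictive control the difficulty lies in the terminal ingredients that guarantee recursive feasibility and stability [2], since they depend on the models of the coupled subsystems.

DMPC schemes usually take the terminal set to be a product of local sets [3]. Darivianakis, Eichler and Lygeros [1] observed that such sets can be small or empty when they are designed after the terminal controller. They showed that the sizes of ellipsoidal terminal sets and the terminal gains can be optimized together under convex conditions. The centers of the ellipsoids were made adaptive in [4]. The conclusion of [1] asks for a plug-and-play extension in which the conditions are evaluated in a fully distributed way and few controllers are redesigned. Existing plug-and-play schemes rely on local sufficient conditions based on tubes, distributed invariance, passivity or contracts [5–8]. When such a condition fails, a global redesign may still succeed. To our knowledge, it has not been settled whether this loss is a necessary price of locality.

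The theory of local algorithms suggests that it might be. Packing and covering linear programs can be approximated within $1+\varepsilon$ by looking at a number of hops logarithmic in the network size [9]. For max-min linear programs, a constant radius suffices when neighborhoods grow slowly, but not in general [10]. Work on recourse counts changes to the solution while letting the algorithm see the whole instance [11, 12]. Closest to our setting is the sequential local model [13], in which nodes leave information for later steps. There, the particular problem of sinkless orientation has doubly logarithmic locality [14]. We know of no comparable result for general convex local conditions.

In this paper, we show that the loss can be made arbitrarily small with a radius that is polynomial in $\log\log N$ (Theorem 2). The bound does not depend on the topology, the degrees, the local dimensions or the coupling strength. Nothing outside this radius is contacted. Each subsystem averages the solutions of design problems built from the partial and outdated records that earlier requests have left in its memory. The main step is to choose the weights so that neighbors nearly agree, although they hold different records (Theorem 1). We also show that a radius of order $\varepsilon^{-1}\log\log N$ is necessary, and that order $\varepsilon^{-1}\log N$ is necessary without memory (Theorem 3). These results concern locality only. The constants are large, and we do not limit message size or local computation.

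Several ingredients are known. We use the support-function calculus of invariant sets [15], the averaging of local solutions [9, 10] and Lamport's causal order [16]. Proposition 4 adapts the recursive interior-point mechanisms of differential privacy [17–19]. The lower bound follows the usual simulation of sequential local algorithms on graphs of large girth [13, 14].

The paper is organized as follows. Section 2 describes the networks and the plug-and-play problem. Section 3 contains the protocol and the resulting DMPC scheme. Section 4 gives worst-case examples, and Section 5 concludes.

**Notation:** The unit cube $[-1,1]^n$ of any dimension is denoted by $\mathbb B$. Sums of sets are Minkowski sums, and $\sigma_X(y)=\max_{x\in X}y^\top x$ is the support function. We write $\log$ for $\log_2$, and $\log^*N$ for the number of times $\log$ must be applied to $N$ to reach a value at most $1$. For finitely supported distributions, $\mathrm{TV}(\mu,\nu)=\frac12\sum_z|\mu(z)-\nu(z)|$.

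## 2. Problem formulation

### 2.1 Coupled linear systems and decoupled terminal sets

A network consists of finitely many subsystems

$$x_{i,t+1}=A_{\mathcal N_i}x_{\mathcal N_i,t}+B_iu_{i,t},\qquad x_{\mathcal N_i,t}\in\mathcal X_{\mathcal N_i},\qquad u_{i,t}\in\mathcal U_i. \tag{1}$$

Here $x_i\in\mathbb R^{n_i}$, and $x_{\mathcal N_i}$ stacks the states of a set $\mathcal N_i$ of subsystems that contains $i$. The set $\mathcal X_{\mathcal N_i}$ is a polyhedron, and $\mathcal U_i$ is a bounded polytope containing the origin. Subsystems $i\ne j$ are *adjacent* if $j\in\mathcal N_i$ or $i\in\mathcal N_j$. Hops are counted in this graph.

The specification consists of a rate $\lambda\in(0,1)$ and of a polytope $\mathcal W_i$ that the $i$-th terminal set should contain. We assume that the local coordinates are scaled so that, for a common $\kappa\ge1$,

$$\mathbb B\subseteq\mathcal W_i\subseteq\kappa\mathbb B,\qquad x_{\mathcal N_i}\in\mathcal X_{\mathcal N_i}\ \Rightarrow\ x_i\in\kappa\mathbb B. \tag{2}$$

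The *local data* of $i$ are its matrices and sets in (1) and (2), together with the list of its adjacent subsystems. For sets $X_j$ we write $X_{\mathcal N_i}=\prod_{j\in\mathcal N_i}X_j$.

**Definition 1.** Let $\theta\ge1$. Compact convex sets $X_j$, $j\in\mathcal N_i$, satisfy condition $\mathsf C_i(\theta)$ if

$$A_{\mathcal N_i}X_{\mathcal N_i}\subseteq\theta\lambda X_i+(-B_i\,\mathcal U_i),\qquad X_{\mathcal N_i}\subseteq\mathcal X_{\mathcal N_i},\qquad \mathcal W_i\subseteq\theta X_i. \tag{3}$$

A *$\theta$-design* is a family of sets that satisfies $\mathsf C_i(\theta)$ for every $i$.

The first inclusion says that an admissible input depending only on $x_{\mathcal N_i}$ steers subsystem $i$ into $\theta\lambda X_i$. The factor $\theta$ relaxes the rate and the size, but never the constraints. The case $\theta=1$ captures everything that a centralized designer can achieve with product sets.

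**Proposition 1.** *Let $\Omega=\prod_i\Omega_i$, with $\mathcal W_i\subseteq\Omega_i$, satisfy the state constraints. Suppose that every point of $\Omega$ can be steered into $\lambda\Omega$ in one step by an admissible input. Then the closed convex hulls of the $\Omega_i$ form a $1$-design.*

*Proof.* The sets $\Omega_i$ satisfy (3) with $\theta=1$, and they are bounded by (2). For bounded sets, taking closed convex hulls commutes with products, sums and linear maps. ∎

### 2.2 Plug-and-play formulation

The network $\Sigma_0$ is empty. At each tick $k=1,\dots,N$ of a common clock, at most one *request* arrives. It asks to plug in, unplug or modify one subsystem, and it may alter the data of the subsystems adjacent to that one before or after the change. Names are not reused, and each subsystem keeps its state dimension. The network after tick $k$ is $\Sigma_k$. It equals $\Sigma_{k-1}$ if no request is accepted.

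A subsystem of the requested network is *touched* if it is new or its local data change. Let $d_i(k)$ be the distance, in the requested network, from $i$ to the nearest touched subsystem. The *participants* are the subsystems with $d_i(k)\le R$.

In a *protocol of radius $R$*, the participants read the tick $k$ and pool their local data and memories. Links that are about to be removed may be used for this. They then decide deterministically whether to accept, and they update their own memories and terminal sets. No other subsystem is read or changed, and no design activity takes place between requests. The numbers $\lambda,\kappa,\varepsilon,N$ are known to all.

**Definition 2.** A protocol is *$\varepsilon$-lossless* if both of the following hold.

1. After every accepted request, the terminal sets form a $(1+\varepsilon)$-design.
2. A request is rejected only if the requested network, or one of the earlier networks, has no $1$-design.

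Such a protocol is safe on every sequence of requests. By Proposition 1, it accepts the whole of any sequence that could be served by redesigning all product terminal sets from scratch at every step.

## 3. Plug-and-play distributed MPC

### 3.1 Contractive terminal sets

We first show that sets of arbitrary shape can be designed for any part of a network by linear programming.

**Proposition 2.** *Let $\eta>0$ and let $\mathcal K$ be a set of subsystems of a network. There is a linear program, built only from the local data of $\mathcal K$, that is feasible if the network has a $1$-design. Each feasible point gives polytopes $\mathbb B\subseteq X_j\subseteq\kappa\mathbb B$ that satisfy $\mathsf C_i(1+\eta)$ for all $i\in\mathcal K$.*

*Proof.* For $j\notin\mathcal K$ put $X_j=\mathbb B$. For $i\in\mathcal K$ let

$$L_i=\kappa\|A_{\mathcal N_i}\|_\infty+\kappa+\max_{u\in\mathcal U_i}\|B_iu\|_\infty,$$

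and let $Y_i$ be a finite $(\eta\lambda/L_i)$-net of the unit sphere of the $1$-norm. The variables are points $v_{i,y}\in\kappa\mathbb B$ for $y\in Y_i$, and $X_i$ is the convex hull of $\mathcal W_i$ and these points. We impose

$$\sigma_{X_{\mathcal N_i}}(A_{\mathcal N_i}^\top y)\le\lambda y^\top v_{i,y}+\sigma_{\mathcal U_i}(-B_i^\top y)\quad\text{for all }y\in Y_i,$$

and $\sigma_{X_{\mathcal N_i}}(a)\le b$ for each inequality $a^\top x\le b$ defining $\mathcal X_{\mathcal N_i}$. The left-hand sides are sums of maxima of finitely many affine functions of the variables, so this is a linear program.

Given a $1$-design $(X_j^*)$, let $v_{i,y}$ maximize $y^\top x$ over $X_i^*$. Then $X_j\subseteq X_j^*$ for all $j$, and the constraints hold by (3).

Conversely, at a feasible point the function

$$\varphi(y)=\sigma_{X_{\mathcal N_i}}(A_{\mathcal N_i}^\top y)-\lambda\sigma_{X_i}(y)-\sigma_{\mathcal U_i}(-B_i^\top y)$$

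is nonpositive on $Y_i$ and $L_i$-Lipschitz in the $1$-norm. Since $\mathbb B\subseteq X_i$, we get $\varphi(y)\le\eta\lambda\le\eta\lambda\sigma_{X_i}(y)$ whenever $\|y\|_1=1$. This is the first inclusion in (3). The other two hold by construction. ∎

Different subsystems will solve different programs. Their results can be combined if neighbors use nearly the same weights.

**Proposition 3.** *Let $\eta>0$. For each $z$ in a finite set, let $\mathbb B\subseteq X_j^z\subseteq\kappa\mathbb B$ be compact convex sets. Suppose that each subsystem $i$ has a distribution $\mu_i$ such that*

- *the sets $(X^z_j)$ satisfy $\mathsf C_i(1+\eta)$ whenever $\mu_i(z)>0$;*
- *$\mathrm{TV}(\mu_i,\mu_j)\le\eta/\kappa$ whenever $i$ and $j$ are adjacent.*

*Then the sets*

$$X_i=\frac1{1+\eta}\sum_z\mu_i(z)X_i^z \tag{4}$$

*form a $(1+\eta)^2$-design.*

*Proof.* Fix $i$ and put $\widetilde X_j=\sum_z\mu_i(z)X_j^z$ for $j\in\mathcal N_i$. The inclusions (3) are affine inequalities in the support functions, so these sets satisfy $\mathsf C_i(1+\eta)$. Since $\|y\|_1\le\sigma_{X_j^z}(y)\le\kappa\|y\|_1$, we have

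$$(1+\eta)\sigma_{X_j}(y)-\sigma_{\widetilde X_j}(y)\le\mathrm{TV}(\mu_i,\mu_j)\,\kappa\|y\|_1\le\eta\,\sigma_{\widetilde X_j}(y).$$

Hence $X_j\subseteq\widetilde X_j$ for all $j\in\mathcal N_i$, while $\widetilde X_i=(1+\eta)X_i$. Substituting in (3) gives $\mathsf C_i((1+\eta)^2)$. ∎

### 3.2 Agreement on a time

To build the weights, neighbors must repeatedly agree on a tick although they have seen different requests. We measure agreement by the affinity $\mathrm{af}(\mu,\nu)=\sum_z\sqrt{\mu(z)\nu(z)}$. It has three standard properties, which follow from the definition and the Cauchy–Schwarz inequality.

- Applying the same function to both outcomes does not decrease the affinity.
- $\mathrm{TV}(\mu,\nu)\le\sqrt{2(1-\mathrm{af}(\mu,\nu))}$.
- Suppose that the first stages of two experiments have affinity at least $1-\gamma_1$. Suppose that, given any first outcome possible in both, the second stages have affinity at least $1-\gamma_2$. Then the joint outcomes have affinity at least $1-\gamma_1-\gamma_2$.

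Two nondecreasing sequences $(a_0,\dots,a_\rho)$ and $(b_0,\dots,b_\rho)$ are *interlaced* if $a_s\le b_{s+1}$ and $b_s\le a_{s+1}$ for all $s<\rho$. The recursion in the next proof comes from [17–19]. We give it in full because we need the estimate in terms of affinity.

**Proposition 4.** *For $N\ge1$ and $\gamma\in(0,1]$ there is an integer $\rho\le32\cdot2^{\log^*N}/\sqrt\gamma$ with the following property. To every nondecreasing sequence $a=(a_0,\dots,a_\rho)$ in $\{0,\dots,N\}$ one can assign a distribution $\pi_a$ on the integers of $[a_0,a_\rho]$, such that $\mathrm{af}(\pi_a,\pi_b)\ge1-\gamma$ for interlaced $a$ and $b$.*

*Proof.* We start with a selection step. Let $2q\le\rho$, and let $P$ be a set of at most three integers that meets $[a_q,a_{\rho-q}]$. For $p\in P$ put

$$w_a(p)=\#\{s\in\{0,\dots,q-1\}:a_s\le p\le a_{\rho-s}\}.$$

Select $p$ with probability proportional to $w_a(p)^2$. The result lies in $[a_0,a_\rho]$, and $\|w_a\|_2\ge q$.

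Let $b$ be interlaced with $a$, and let $P$ also meet $[b_q,b_{\rho-q}]$. Then $[a_{s+1},a_{\rho-s-1}]\subseteq[b_s,b_{\rho-s}]$ and vice versa, so $|w_a(p)-w_b(p)|\le1$. The two selections therefore have affinity

$$\frac{w_a^\top w_b}{\|w_a\|_2\|w_b\|_2}\ge1-\frac{\|w_a-w_b\|_2^2}{2\|w_a\|_2\|w_b\|_2}\ge1-\frac3{2q^2}. \tag{5}$$

Put $D_0=2$, $D_m=2^{D_{m-1}}-1$ and $q_m=\lceil2(3/2)^m/\sqrt\gamma\,\rceil$. Put $\rho_0=2q_0$ and $\rho_m=2(\rho_{m-1}+q_m+1)$. By induction we construct a rule for sequences $(a_0,\dots,a_{\rho_m})$ in $\{0,\dots,D_m\}$ with affinity at least $1-\sum_{n=0}^m3/(2q_n^2)$. For $m=0$, use the selection step with $P=\{0,1,2\}$.

For $m\ge1$ let $c=\rho_m/2$. A *block of level $l$* is a set $\{n2^l,\dots,(n+1)2^l-1\}$. For $u=0,\dots,\rho_{m-1}$, let $l_u$ be the least level of a block containing both $a_{c-1-u}$ and $a_{c+1+u}$. The sequence $(l_u)$ is nondecreasing and lies in $\{0,\dots,D_{m-1}\}$. Interlaced sequences give interlaced sequences of levels.

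Draw a level $l$ by the previous rule, and let $Q$ be the block of level $l$ that contains $a_c$. Since $l\ge l_0$, this block contains $[a_{c-1},a_{c+1}]$ and hence $b_c$. So $a$ and $b$ obtain the same block from the same level.

Let $P$ consist of the two ends of $Q$ and, if $l>0$, the first element of its upper half. We claim that $P$ meets $F=[a_{q_m},a_{\rho_m-q_m}]$. The interval $F$ contains $a_c\in Q$, so if it is not contained in $Q$ it contains an end of $Q$. Otherwise $l=l_{\rho_{m-1}}$, and $Q$ is the smallest block containing $F$. Then $Q$ is a single point or $F$ meets both halves of $Q$, and the claim follows. Applying the selection step and (5) completes the induction.

Finally, $D_m$ exceeds a tower of $m$ twos, so $D_K\ge N$ for $K=\log^*N$. Moreover $\sum_n3/(2q_n^2)\le\gamma$, and

$$\rho_K\le\sum_{m=0}^K2^{K-m+1}(q_m+1)\le\frac{2^{K+3}}{\sqrt\gamma}\sum_{m\ge0}\Big(\frac34\Big)^m=\frac{32\cdot2^K}{\sqrt\gamma}.\qquad∎$$

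### 3.3 Agreement on a design problem

When a request at tick $k$ is processed, the participants write a *record* of $k$. It contains:

- their names and distances $d_i(k)$;
- the local data that each of them has had at every tick up to $k$;
- the indices of all records in their memories.

If the request is accepted, we call $k$ an *event*. Every participant then stores the new record and all the records that it lists.

For events $a$ and $b$, write $a\preceq b$ if $a=b$ or the record of $b$ lists $a$. Memories are only ever merged, so a subsystem that holds the record of $b$ holds that of every $a\preceq b$, and $\preceq$ is a partial order. If one subsystem took part in both $a$ and $b$, and $a\le b$, then $a\preceq b$. We define the *causal interval*

$$[\![a,b]\!]=\{e:a\preceq e\preceq b\}.$$

Any holder of the record of $b$ can compute it.

A *label* is a pair $(\tau,e)$ of a tick and an event. It *covers* subsystem $j$ if $j$ belongs to $\Sigma_\tau$ and took part in an event $a\preceq e$ with $a\ge\tau$. In that case the record of $a$ contains the data that $j$ had at tick $\tau$. A label thus describes a part of the network $\Sigma_\tau$, and all holders of the record of $e$ see the same part.

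A subsystem can use a label only if it knows $e$ and the participants of $e$ knew its current data. The next theorem shows that neighbors can nearly agree on such labels.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $N\ge16$ and $\delta\in(0,1]$, the following holds with some radius*

$$R\le c_0\,\delta^{-1}(\log\log N)^{3/2}\,2^{\log^*N}.$$

*Each subsystem $i$ can compute, from its own records alone, a distribution $\mu_i$ on labels such that after any sequence of events:*

1. *if $\mu_i(\tau,e)>0$, then $i$ holds the record of $e$, the label covers $i$, and the data of $i$ at tick $\tau$ are its current data;*
2. *$\mathrm{TV}(\mu_i,\mu_j)\le\delta$ whenever $i$ and $j$ are adjacent.*

*Proof.* Put

$$h=\lceil\log\log N\rceil,\qquad\gamma=\frac{\delta^2}{16(h+1)},\qquad q=\Big\lceil\frac4\delta\Big\rceil.$$

Take $\rho$ from Proposition 4, and let $s_0=(h+2)\rho$ and $R=s_0+q+1$. This radius satisfies the stated bound.

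For $0\le s\le R$, let $E_i(s)$ be the set of events $k$ so far in which $i$ took part with $d_i(k)\le s$. The last event that touched $i$ is $t_i=\max E_i(0)$. If $j$ is now adjacent to $i$, then it has been adjacent to $i$ since $t_i$. Hence, for $s<R$,

$$k\in E_i(s)\text{ and }k\ge t_i\quad\Rightarrow\quad k\in E_j(s+1). \tag{6}$$

*Construction.* Let $I$ be an interval of ticks that meets $E_i(s)$. To *split $I$ at depth $s$*, apply Proposition 4 to the sequence

$$a_u=\max\big(E_i(s+u)\cap I\big),\qquad u=0,\dots,\rho,$$

and draw a point $p$. The halves are $I^-=\{k\in I:k\le p\}$ and $I^+=\{k\in I:k\ge p\}$. Both meet $E_i(s+\rho)$, because $a_0\le p\le a_\rho$.

We define $\mu_i$ as the law of $(\tau,e)$ in the following experiment.

1. Split $[1,N]$ at depth $0$, and call the split point $\tau$.
2. Split $[\tau,N]$ at depth $\rho$, and call the lower and upper halves $I$ and $J$.
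3. For $m=2,\dots,h+1$, split both $I$ and $J$ at depth $m\rho$. By a fair coin, replace $(I,J)$ by either $(I^-,J^+)$ or $(I^+,J^-)$.
4. Draw $s$ uniformly from $\{s_0+1,\dots,s_0+q\}$. Then draw $e$ uniformly from
$$S_i(s)=[\![\,\min(E_i(s)\cap I),\ \max(E_i(s)\cap J)\,]\!].$$

By induction every split is well defined, $\max I\le\min J$ throughout, and the final intervals both meet $E_i(s_0)$. In particular $S_i(s)$ is nonempty for $s_0\le s\le R$.

*First claim.* Step 1 gives $\tau\ge t_i$, and $\tau$ is not later than the last event, so the data of $i$ at tick $\tau$ are current. Step 4 gives $a\preceq e\preceq b$, where $i$ took part in $a$ and $b$, and $a\ge\tau$. So the label covers $i$, and $i$ holds the record of $e$.

*The sets $S_i(s)$ have similar sizes.* Write $E=E_i(R)$. For a pair $(I,J)$ arising in the experiment, define

$$S^{\rm out}(I,J)=[\![\min(E\cap I),\max(E\cap J)]\!],\qquad S^{\rm in}(I,J)=[\![\max(E\cap I),\min(E\cap J)]\!].$$

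The order $\preceq$ agrees with $\le$ on $E$, so $\emptyset\ne S^{\rm in}\subseteq S^{\rm out}$. Therefore

$$\Lambda(I,J)=\ln|S^{\rm out}(I,J)|-\ln|S^{\rm in}(I,J)|$$

lies in $[0,\ln N]$. In each round of Step 3 all four halves meet $E$, which gives

$$S^{\rm out}(I^-,J^+)=S^{\rm out}(I,J),\qquad S^{\rm in}(I^+,J^-)=S^{\rm in}(I,J).$$

Also $\max(E\cap I^-)\le\min(E\cap I^+)$ and $\max(E\cap J^-)\le\min(E\cap J^+)$, which gives

$$S^{\rm out}(I^+,J^-)\subseteq S^{\rm in}(I^-,J^+).$$

It follows that $\Lambda(I^-,J^+)+\Lambda(I^+,J^-)\le\Lambda(I,J)$. Each coin thus at least halves the expectation of $\Lambda$. For the final pair we obtain

$$\mathbb E\,\Lambda\le2^{-h}\ln N\le1,\qquad S^{\rm in}\subseteq S_i(s_0)\subseteq\dots\subseteq S_i(R)=S^{\rm out}. \tag{7}$$

*Second claim.* Let $i$ and $j$ be adjacent. In Step 1, the entries of the two sequences are at least $t_i$ and $t_j$ respectively, so the sequences are interlaced by (6). A value of $\tau$ that is possible for both satisfies $\tau\ge\max(t_i,t_j)$. Hence (6) holds in both directions on $[\tau,N]$. Given identical earlier outcomes, every later split is therefore applied to interlaced sequences.

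There are $2h+2$ splits, and the coins have the same law for both subsystems. The complete outcomes of Steps 1–3 thus have affinity at least $1-(2h+2)\gamma=1-\delta^2/8$. They can be coupled so that they differ with probability at most $\delta/2$.

When they coincide, use the same $s$ in Step 4. By (6),

$$E_i(s-1)\cap I\subseteq E_j(s)\cap I\subseteq E_i(s+1)\cap I,$$

and likewise for $J$. So both $S_i(s)$ and $S_j(s)$ contain $S_i(s-1)$ and are contained in $S_i(s+1)$. The total variation between the uniform distributions on them is at most

$$1-\frac{|S_i(s-1)|}{|S_i(s+1)|}\le\ln|S_i(s+1)|-\ln|S_i(s-1)|.$$

The sum over the $q$ values of $s$ telescopes, so by (7) the average is at most $2\Lambda/q$. Hence

$$\mathrm{TV}(\mu_i,\mu_j)\le\frac\delta2+\frac{2\,\mathbb E\,\Lambda}{q}\le\delta.\qquad∎$$

The experiment only serves to define the weights, and no subsystem draws a sample. Theorem 1 also makes no use of the dynamics. It applies equally to other convex local conditions, such as the invariance LMIs of [1]. If each subsystem's variables range over a set of diameter $D$, the averaged variables lie within $\delta D$ of values that satisfy any one given local condition.

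### 3.4 Redesign protocol

We can now state the main result.

**Theorem 2.** *There is an absolute constant $c_1$ such that, for all $N\ge16$ and $\varepsilon\in(0,1]$, networks of the form (1) satisfying (2) admit an $\varepsilon$-lossless protocol of radius*

$$R\le c_1\,\frac\kappa\varepsilon\,(\log\log N)^{3/2}\,2^{\log^*N}.$$

*The terminal set of subsystem $i$ is a polytope with at most $(11\kappa/\varepsilon)^{n_i}$ vertices.*

*Proof.* Put $\eta=\varepsilon/4$ and apply Theorem 1 with $\delta=\eta/\kappa$. To a label $z=(\tau,e)$ associate the program of Proposition 2 for the subsystems that $z$ covers, with their data at tick $\tau$. Fix deterministic rules for building the program and selecting a feasible point. All holders of the record of $e$ then obtain the same sets $X_j^z$, whenever they do the computation. The set $X_j^z$ is $\mathbb B$ if $z$ does not cover $j$.

At a request, the participants tentatively write and share the records. Each participant $i$ computes $\mu_i$ and solves the programs of the labels in its support. If any of these is infeasible, the request is rejected and the tentative changes are discarded. Otherwise the request is accepted, and each participant computes $X_i$ by (4).

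If the program of $(\tau,e)$ is infeasible, then by Proposition 2 the network at tick $\tau$ has no $1$-design. That network is the requested one or an earlier one. This is the second requirement of Definition 2.

A subsystem that does not participate keeps its records, so its distribution and its set (4) are unchanged. After every event, all subsystems therefore hold the sets (4) for the distributions of Theorem 1. The two claims of that theorem give the two hypotheses of Proposition 3. So the sets form a $(1+\eta)^2$-design.

It remains to limit the number of vertices. The set $\overline X_i=(1+\eta)X_i$ lies between $\mathbb B$ and $\kappa\mathbb B$. Cover $\kappa\mathbb B$ by at most $(11\kappa/\varepsilon)^{n_i}$ cubes of side $\zeta=\eta/(1+\eta)\ge\varepsilon/5$. Choose a point of $\overline X_i$ in every cube that meets it, and let $P_i$ be the convex hull of these points. Then

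$$\sigma_{P_i}(y)\ge\sigma_{\overline X_i}(y)-\zeta\|y\|_1\ge\frac{\sigma_{\overline X_i}(y)}{1+\eta}.$$

The deployed terminal set $\widehat X_i=P_i/(1+\eta)$ thus satisfies $\widehat X_i\subseteq X_i\subseteq(1+\eta)\widehat X_i$. These sets form a $(1+\eta)^3$-design, and $(1+\eta)^3\le1+\varepsilon$. ∎

Since $2^{\log^*N}=(\log\log N)^{o(1)}$, this is the bound announced in the abstract. A participant solves at most $N^2$ linear programs per request. Each may involve many distant subsystems, but only through records that are already stored nearby.

### 3.5 Stability and recursive feasibility

Assume that $\bar\lambda=(1+\varepsilon)\lambda<1$. Let the stage costs $\ell_i(x_{\mathcal N_i},u_i)$ be positive semidefinite quadratic forms whose sum is positive definite in $(x,u)$. Put

$$\bar\ell_i=\max\{\ell_i(x,u):\|x\|_\infty\le\kappa,\ u\in\mathcal U_i\},\qquad\omega_i=\frac{\bar\ell_i}{\bar\lambda(1-\bar\lambda)}.$$

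As in [1], the size of each terminal set is adapted online, here through a scalar $\beta_i$. For a horizon $T\ge1$, the DMPC problem is

$$\begin{aligned}\min\ &\sum_i\Big(\omega_i\beta_i^2+\sum_{t=0}^{T-1}\ell_i(x_{\mathcal N_i,t},u_{i,t})\Big)\\ \text{s.t. }&\text{(1) for all }i\text{ and }t<T,\qquad x_{i,T}\in\beta_i\widehat X_i,\\ &0\le\beta_i\le1,\qquad\sqrt{\bar\lambda}\,\beta_j\le\beta_i\quad\text{for all }j\in\mathcal N_i.\end{aligned}\tag{$\mathcal{PP}$}$$

This is a quadratic program that couples only adjacent subsystems. The weight $\omega_i$ is computed locally, so a request calls for no network-wide Lyapunov inequality.

**Proposition 5.** *Between events, Problem $(\mathcal{PP})$ is recursively feasible, and the closed loop is asymptotically stable on its feasible set. This set contains $(1+\varepsilon)^{-1}\prod_i\mathcal W_i$.*

*Proof.* Take a feasible solution and put $m_i=\max_{j\in\mathcal N_i}\beta_j$. Then $m_i\le\min\{1,\beta_i/\sqrt{\bar\lambda}\}$ and $x_{\mathcal N_i,T}\in m_i\widehat X_{\mathcal N_i}\subseteq\mathcal X_{\mathcal N_i}$. By (3), some $u_i\in m_i\mathcal U_i\subseteq\mathcal U_i$ steers subsystem $i$ into $m_i\bar\lambda\widehat X_i\subseteq\sqrt{\bar\lambda}\,\beta_i\widehat X_i$.

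Shifting the solution, appending these inputs and replacing $\beta$ by $\sqrt{\bar\lambda}\,\beta$ gives a feasible solution at the next step. The appended stage cost of $i$ is at most

$$m_i^2\bar\ell_i\le\omega_i(1-\bar\lambda)\beta_i^2,$$

which is the decrease of its terminal cost. So the optimal value $J^*$ decreases by at least the current stage cost.

Repeating this terminal move $T$ times shows that every $x\in\beta\prod_i\widehat X_i$ with $\beta\in[0,1]$ is feasible, with $J^*(x)\le\beta^2\sum_i\omega_i$. Taking $\beta=1$ gives the last claim. Taking $\beta=2\|x\|_\infty$ gives a quadratic upper bound on $J^*$ near the origin, and the stage cost gives a quadratic lower bound. Hence $J^*$ is a Lyapunov function. ∎

An accepted change can be carried out at any state where the new problem is feasible, for instance in $(1+\varepsilon)^{-1}\prod_i\mathcal W_i$.

## 4. Worst-case examples

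In this section we show that the radius in Theorem 2 cannot be made constant, and that the use of memory is essential.

### 4.1 Load-sharing networks

Let $H=(V,E)$ be a graph. Each edge $e=\{v,v'\}$ carries a subsystem with three states,

$$w_e^+=0,\qquad p_{e,v}^+=w_e+u_e,\qquad p_{e,v'}^+=w_e-u_e,$$

where $|u_e|\le1$ and all three states are constrained to $[-3,3]$. Each vertex carries a scalar subsystem without input,

$$z_v^+=\frac1{2(\deg v+2)}\sum_{e\ni v}p_{e,v},\qquad|z_v|\le1.$$

The input $u_e$ decides how the load $w_e$ is shared between the two ends of the edge. We take $\lambda=1/2$, $\mathcal W_i=\mathbb B$ and $\kappa=3$. For $U\subseteq V$, let $\Sigma(U)$ consist of all edge subsystems and of the vertex subsystems in $U$.

**Proposition 6.** *If $U$ induces a forest in $H$, then $\Sigma(U)$ has a $1$-design. The full network $\Sigma(V)$ has a $\theta$-design only if $\theta^3\ge2|E|/(|E|+|V|)$.*

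*Proof.* Root the trees of the forest and assign each forest edge to its end farther from the root. Assign every other edge to an end outside $U$. Each vertex of $U$ receives at most one edge.

If $e$ is assigned to $v$, take $X_e=\{|w_e|\le1,\ |p_{e,v}|\le3,\ |p_{e,v'}|\le1\}$. With the appropriate sign, $u_e=\pm w_e/2$ maps this box into half of itself. Take $X_v=[-1,1]$. Since $\sum_{e\ni v}|p_{e,v}|\le\deg v+2$ for $v\in U$, we have $|z_v^+|\le1/2$. This is a $1$-design.

Now take a $\theta$-design of $\Sigma(V)$, and let $b_{e,v}$ be the maximum of $p_{e,v}$ on $X_e$. The point $(1/\theta,0,0)$ of $X_e$ is steered into $(\theta/2)X_e$, so $b_{e,v}+b_{e,v'}\ge4/\theta^2$. The condition at vertex $v$ gives $\sum_{e\ni v}b_{e,v}\le\theta(\deg v+2)$. Summing yields $4|E|/\theta^2\le\theta(2|E|+2|V|)$. ∎

### 4.2 Networks with long cycles

We use the theorem of Erdős and Sachs [20] that for every $g\ge3$ there is a cubic graph with girth at least $g$ and at most $2^{g+2}$ vertices.

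**Theorem 3.** *Let $0<\varepsilon\le1/24$ and $N\ge\varepsilon^{-2}$, and put $q=\lfloor1/(24\varepsilon)\rfloor$ and $g=\lfloor\frac12\log N\rfloor$. Let $\lambda=1/2$ and $\kappa=3$. The following bounds hold even for networks of degree at most three with at most three states per subsystem.*

1. *Every $\varepsilon$-lossless protocol, even one that handles only plug-in requests, has radius*
$$R\ge\frac q2\log\frac{g-1}6-2.$$
2. *Suppose that a rule determines each terminal set from the current local data within $R$ hops, and yields a $(1+\varepsilon)$-design for every network of at most $N$ subsystems that has a $1$-design. Then $R\ge q(g-1)-2$.*

*Proof.* Take a cubic graph of girth at least $g$ with $n\le2^{g+2}$ vertices, which we call *junctions*. Form $H$ by replacing each edge by a path of $q$ edges. Then $|E|=3qn/2$ and $|V|=|E|-n/2$. The full network has at most $3qn\le N$ subsystems. It has no $(1+\varepsilon)$-design by Proposition 6, because

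$$\frac{2|E|}{|E|+|V|}>1+\frac1{6q}\ge1+4\varepsilon\ge(1+\varepsilon)^3.$$

All distances below are taken in the full network. Neighboring junctions are $2q$ hops apart, and the girth is at least $2qg$.

Consider a network obtained by deleting some junctions, and suppose that the remaining ones lie within $\Delta$ hops of one subsystem, where $\Delta$ is an integer. If it has no $1$-design, then by Proposition 6 it contains a cycle, and this cycle lies in a ball of radius $\Delta+q$. Such a ball contains a cycle of length at most $2(\Delta+q)+1$. Therefore

$$\Delta\ge q(g-1). \tag{8}$$

*First bound.* Say that two junctions *conflict* if they are within $2R+4$ hops, and put $\xi=(R+2)/q$. Conflicting junctions are at distance at most $\xi$ in the cubic graph. A greedy coloring with $\chi\le3\cdot2^\xi$ colors therefore gives them different colors.

Request first the edge subsystems, then the vertices of degree two, and finally the junctions in order of color. The networks before the first junction have $1$-designs, so these requests are accepted. The full network has no $(1+\varepsilon)$-design, so there is a first rejected junction $v$.

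Let $U_0$ be the smallest set of junctions that contains $v$ and, with each member, every earlier junction that conflicts with it. Colors strictly decrease along such steps, so $U_0$ lies within $\chi(2R+4)$ hops of $v$. Run the protocol again, making the same requests at the same ticks but omitting all junctions outside $U_0$.

We claim that each request in $U_0$ is processed identically in the two runs. Its participants lie within $R+1$ hops of the requested junction. Who they are, and what data they have, depends only on which junctions within $R+2$ hops are present. Apart from the common initial phase, their memories were written only by requests within $2R+2$ hops. All these earlier junctions belong to $U_0$, so the claim follows by induction.

Thus $v$ is rejected in the second run as well. By Definition 2, some network of that run, possibly the requested one, has no $1$-design. Now (8) gives $6q\,\xi\,2^\xi\ge q(g-1)$. Since $\xi\le2^\xi$, we get $4^\xi\ge(g-1)/6$, which is the first bound.

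*Second bound.* Apply the rule to the full network. For some $i$, it fails to produce sets satisfying $\mathsf C_i(1+\varepsilon)$. Delete all junctions farther than $R+2$ hops from $i$. The local data within $R+1$ hops of $i$ do not change, so the rule fails in the same way. The smaller network therefore has no $1$-design, and (8) gives $R+2\ge q(g-1)$. ∎

## 5. Conclusion

In this paper, we showed that plug-and-play redesign of decoupled terminal sets can match centralized redesign within a factor $1+\varepsilon$ in size and contraction rate, on any topology. For fixed $\kappa\ge3$ and small fixed $\varepsilon$, the worst-case number of hops that must be involved in a request is $(\log\log N)^{\Theta(1)}$. Rules that use only the current models need a logarithmic number. The resulting sets yield a recursively feasible and stabilizing DMPC scheme whose terminal costs are computed locally. The comparison is with product terminal sets, and we make no claim about closed-loop cost.

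The exponent of $\log\log N$ is determined only up to the range from $1$ to $3/2$. Closing this gap is left for future work, as is obtaining the same locality with short messages.
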